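# The Depth of Incaution in Vacillatory Limit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far a learner has to fall back when it cannot be cautious. The *depth* of a learner is the largest number of hypotheses it outputs in strictly descending order, so cautious learners have depth one. Neither explanatory nor behaviourally correct learners ever need to descend to an infinite set. We show that this fails for every vacillatory criterion between the two. With $n\ge 2$ final hypotheses, depth exactly $n$ is needed for full learning power, even if only infinite hypotheses are counted.

We then determine all trade-offs between vacillation and depth. For explanatorily learnable classes there are none. For classes requiring $n\geq 2$ final hypotheses, every non-increasing trade-off curve starting at depth at most $n$ occurs. Finally, we give the complete map of cautious restrictions for vacillatory learning. Partially set-driven learners match full-information learners, and every other collapse in the explanatory and behaviourally correct maps disappears.

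**Keywords:** language learning in the limit, inductive inference, vacillatory learning, cautious learning, normal forms

## 1. Introduction

In the model of Gold (1967), a computable learner reads a *text*, that is, a listing of a computably enumerable language, and conjectures a grammar after each datum. For instance, having read 4, 10 and 6, it may conjecture the even numbers. If 2 then fails to appear for a long time, it may fall back to the even numbers greater than 2. We call two conjectures a *descent* if the later one is a proper subset of the earlier one.

Learning is *explanatory* ($\mathbf{Ex}$) if the conjectures settle on one correct grammar, and *behaviourally correct* ($\mathbf{Bc}$) if almost all of them are correct. In between lies *vacillatory* learning, where they settle on at most $n$ correct grammars ($\mathbf{Fex}_n$) or on finitely many ($\mathbf{Fex}_*$), see Osherson and Weinstein (1982) and Case (1999). The learner may see the whole sequence read so far ($\mathbf G$), its content and length (*partially set-driven*, $\mathbf{Psd}$), or only its content (*set-driven*, $\mathbf{Sd}$). We write, for example, $[\mathbf{TxtGFex}_n]$ for the collection of learnable classes.

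Learners without descents are *cautious* ($\mathbf{Caut}$), see Osherson et al. (1982). Kötzing and Palenta (2016) introduced three weak variants, which forbid descents to finite sets ($\mathbf{Caut_{Fin}}$), descents to infinite sets ($\mathbf{Caut}_\infty$), and proper supersets of the target ($\mathbf{Caut_{Tar}}$). Doskoč and Kötzing (2020) completed the maps of these restrictions for $\mathbf{Ex}$ and $\mathbf{Bc}$. In both maps, $\mathbf{Caut}_\infty$ costs nothing, the other two variants are equivalent to full caution, and set-driven learners can always be made cautious.

We ask how many *nested* descents learning requires, and how this depends on the mode of convergence. A learner has *depth at most $d$* ($\mathbf{Caut}^d$) if it never outputs a strictly descending chain of $d+1$ sets. The restriction $\mathbf{Caut}^d_\infty$ forbids only such chains of infinite sets. The known maps suggest one answer for all criteria from $\mathbf{Ex}$ to $\mathbf{Bc}$. In Section 2 we find instead that the required depth grows with the number of final hypotheses and drops again at $\mathbf{Bc}$, see Table 1.

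| | $\mathbf{Ex}$ | $\mathbf{Fex}_n$, $n\ge2$ | $\mathbf{Fex}_*$ | $\mathbf{Bc}$ |
|---|---|---|---|---|
| Least $d$ for which $\mathbf{Caut}^d$ costs nothing | 2 | $n$ | none | 2 |
| Least $d$ for which $\mathbf{Caut}^d_\infty$ costs nothing | 1 | $n$ | none | 1 |
| Distinct learning powers in the cautious map | 3 | 10 | 10 | 2 |

Table 1: The first two rows concern $\mathbf G$- and $\mathbf{Psd}$-learners. The outer entries of the last two rows were known, see Theorem 1.

For a fixed class, one may hope to lower the depth by allowing more final hypotheses. In Section 3 we characterize the possible trade-offs, see Theorem 10. For example, some class is learnable with 10 final grammars, needs depth 10 even with 1000 final grammars, and is cautiously learnable with 1001. In Section 4 we complete the cautious map, see Theorem 12.

Later work on caution from text shows that cautious $\mathbf{Bc}$-learners can be made semantically conservative and witness-based, see Doskoč and Kötzing (2021, 2022). For learning from informants, see Aschenbach et al. (2018) and Mohrin (2022). On the vacillatory side, Case (1999) proved that the hierarchy is strict and that unrestricted learners may be assumed partially set-driven. We extend both facts to all cautious variants. By contrast, forbidding returns to correct conjectures collapses the hierarchy, see Carlucci et al. (2005). Returns to wrong or overgeneralizing conjectures are studied by Carlucci et al. (2006). To our knowledge, neither depth nor cautious vacillatory learning from text has been considered before.

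Formal definitions are in Appendix A. Proofs omitted from the main text are in Appendices B and C.

## 2. The Depth of Fex-Learning

We begin with the known results. The two displayed lines are from Doskoč and Kötzing (2020) and the work collected there. The last sentence follows from the equivalence of cautious and semantically conservative $\mathbf{Bc}$-learning, see Doskoč and Kötzing (2022), and the globally witness-based normal form of Doskoč and Kötzing (2021).

**Theorem 1** *For $\beta\in\{\mathbf G,\mathbf{Psd}\}$ and $\delta\in\{\mathbf{Caut},\mathbf{Caut_{Tar}},\mathbf{Caut_{Fin}}\}$,*

$$[\mathbf{TxtSdCautEx}]=[\mathbf{TxtSdEx}]\subsetneq[\mathbf{Txt}\beta\delta\mathbf{Ex}]=[\mathbf{TxtGCautEx}]\subsetneq[\mathbf{Txt}\beta\mathbf{Caut}_\infty\mathbf{Ex}]=[\mathbf{TxtGEx}],$$

$$[\mathbf{TxtSdCautBc}]=[\mathbf{TxtSdBc}]=[\mathbf{Txt}\beta\delta\mathbf{Bc}]\subsetneq[\mathbf{Txt}\beta\mathbf{Caut}_\infty\mathbf{Bc}]=[\mathbf{TxtGBc}].$$

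*Every class in $[\mathbf{TxtGCautBc}]$ has a total set-driven $\mathbf{Bc}$-learner which is cautious on all texts.*

### 2.1. Stable Sequences and a Normal Form

We refine the locking sequences of Blum and Blum (1975) and Case (1999) to account for the order of hypotheses. Fix a total $\mathbf G$-learner $h$, a bound $n\in\{1,2,\dots,*\}$ and a length $\ell\ge2$. The *trace* of a sequence $\sigma$ is the word $h(\sigma[0])\cdots h(\sigma[|\sigma|])$. Let $R_k(\sigma)$ consist of the $k$ most recent distinct indices in the trace, or all of them if there are fewer.

Let $J(\sigma)$ be the largest set $R_k(\sigma)$, $0\le k\le n$, such that every word of length $\ell$ over this set is a subsequence of the trace. We say that $\tau$ *refutes* $\sigma$ if $h(\sigma\tau)\notin J(\sigma)$. A sequence $\sigma\in L_\#^*$ is *stable on $L$* if no $\tau\in L_\#^*$ refutes it.

**Lemma 2** *Let $h$ $\mathbf{Fex}_n$-learn $L$.*

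(i) *For every text $T$ of $L$, almost all $t$ and all $t'\ge t$, we have $h(T[t'])\in J(T[t])$.*

(ii) *Some $\sigma$ is stable on $L$. For every such $\sigma$, the set $J(\sigma)$ contains an index of $L$.*

As in Fulk (1990), our normal form searches for the least stable sequence. As in Kötzing and Palenta (2016), it freezes a hypothesis that is about to enumerate a refutation. Freezing creates new descents among the hypotheses belonging to one sequence. We remove these with a finite version of the Backwards Search of Doskoč and Kötzing (2020).

**Theorem 3** *Let $n\in\{1,2,\dots,*\}$.*

(i) *For finite $n$, every class in $[\mathbf{TxtGFex}_n]$ has a partially set-driven $\mathbf{Fex}_n$-learner satisfying both $\mathbf{Caut}^n_\infty$ and $\mathbf{Caut}^{\max(n,2)}$.*

(ii) *For $\delta\in\{\mathbf T,\mathbf{Caut}_\infty,\mathbf{Caut_{Tar}},\mathbf{Caut_{Fin}},\mathbf{Caut}\}$, we have $[\mathbf{TxtPsd}\delta\mathbf{Fex}_n]=[\mathbf{TxtG}\delta\mathbf{Fex}_n]$.*

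### 2.2. Forcing Descents

Our lower bounds share a construction in stages, in the style of Case (1999). Let $h_0,h_1,\dots$ be the list of total learners from Appendix A. *Column $e$* consists of the numbers $\langle e,x,i\rangle$, where we call $x$ the *stamp* and $i$ the *label*. Fix a bound $r$, a length $\ell$ and an effective procedure, the *module*. In column $e$ we enumerate finitely many sets. There, $J(\cdot)$ and refutation refer to $h_e$, $r$ and $\ell$.

Each stage starts with a sequence $\sigma$, initially empty, and with all sets equal to $S=\mathrm{content}(\sigma)$. Choose a stamp $x$ greater than all stamps in $S$, and put $u_i=\langle e,x,i\rangle$ and $J=J(\sigma)$. Run the module, which enumerates numbers $u_i$ into the sets. In parallel, search for a sequence $\tau$ over column $e$, pauses allowed, that refutes $\sigma$. If one is found, stop the module and extend $\sigma\tau$ by $u_0$ and everything enumerated so far. Enumerate the content of this sequence into all sets, and start the next stage with it.

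The resulting class contains $\mathbb N$ and the following languages for each $e$. If there are infinitely many stages, all sets of column $e$ equal one infinite set, and we include it. If there is a last stage, we include the sets that the module designates as *targets*. This designation need not be effective.

**Lemma 4** *If $h_e$ $\mathbf{Fex}_r$-learns the class, then column $e$ has a last stage. In that stage, every target has an index in $J$. Moreover, any $\ell$ members of $J$ are output in any prescribed order on $\sigma$, which begins a text for $\mathbb N$ and a text for each target.*

**Proof** Infinitely many stages would produce a text for the common set contradicting Lemma 2 (i). In the last stage, $\sigma$ is stable on every target. The claims follow from Lemma 2 (ii) and the definition of $J(\sigma)$. ■

Our own learners conjecture $\emptyset$ before the first datum and $\mathbb N$ once they have seen two columns. Otherwise, they choose among fixed indices for the sets of the observed column. Hence they succeed on $\mathbb N$ and on the common sets, and their descents occur only between sets of one column.

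For sets $A_0,\dots,A_{n-1}$, the *label learner* finds the least label $i$ among the data of greatest stamp and conjectures $A_{\min(i,n-1)}$. It is set-driven.

**Lemma 5** *Let $n\ge2$ be finite.*

(i) *Some class in $[\mathbf{TxtSdCaut_{Fin}Fex}_n]$ lies neither in $[\mathbf{TxtGCaut}^{n-1}_\infty\mathbf{Fex}_*]$ nor in $[\mathbf{TxtGCaut_{Tar}Fex}_*]$.*

(ii) *Some class in $[\mathbf{TxtSdCautFex}_n]$ does not lie in $[\mathbf{TxtGFex}_{n-1}]$.*

**Proof** In both parts, all of $A_0,\dots,A_{n-1}$ are targets.

(i) Let $r=*$ and $\ell=n$. The module enumerates $\{u_k:k\ge i\}$ into $A_i$. The label learner succeeds, and it is $\mathbf{Caut_{Fin}}$ because all sets $A_i$ are infinite. By Lemma 4, a successful $h_e$ outputs $A_0\supsetneq\dots\supsetneq A_{n-1}$ in this order on a text for $A_{n-1}$.

(ii) Let $r=n-1$ and $\ell=2$. The module enumerates $u_i$ into $A_i$. The sets of a column are equal or pairwise incomparable, so the label learner succeeds cautiously. The $n$ targets cannot all have indices in $J$. ■

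Theorem 3 (i) and Lemma 5 (i), together with Theorem 1 for $n=1$, give the exact depth.

**Theorem 6** *For finite $n,d\ge1$ and $\beta\in\{\mathbf G,\mathbf{Psd}\}$,*

$$[\mathbf{Txt}\beta\mathbf{Caut}^d_\infty\mathbf{Fex}_n]=[\mathbf{TxtGFex}_n]\iff d\ge n,$$

$$[\mathbf{Txt}\beta\mathbf{Caut}^d\mathbf{Fex}_n]=[\mathbf{TxtGFex}_n]\iff d\ge\max(n,2).$$

*For $\mathbf{Fex}_*$, no finite $d$ suffices in either case.*

Theorem 1 also lets us deduce that the depth drops again under semantic convergence.

**Proposition 7** *We have $[\mathbf{TxtPsdCaut}^2\mathbf{Bc}]=[\mathbf{TxtGBc}]$.*

## 3. When Vacillation Buys Caution

The *profile* of a class $\mathcal L$ maps each finite $r\ge1$ to the least $d$ with $\mathcal L\in[\mathbf{TxtGCaut}^d\mathbf{Fex}_r]$, or to $\infty$ if there is none. Profiles are non-increasing. By Theorem 6, the value at $r$ is finite exactly if $\mathcal L$ is $\mathbf{Fex}_r$-learnable.

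We first show that explanatorily learnable classes gain nothing from vacillation. The enumeration used is borrowed from Theorem 10 of Doskoč and Kötzing (2020).

**Lemma 8** *We have $[\mathbf{TxtGEx}]\cap[\mathbf{TxtGCautFex}_*]=[\mathbf{TxtGCautEx}]$.*

**Proof** For the non-trivial inclusion, let $h$ be an $\mathbf{Ex}$-learner and $g$ a cautious $\mathbf{Fex}_*$-learner for the class, both total. Let $I(\sigma)$ be the set of indices in the trace of $g$ on $\sigma$. From $h(\sigma)$ and $I(\sigma)$, compute an index $h'(\sigma)$ for

$$\bigcup\{W^s_{h(\sigma)} : s\in\mathbb N,\ \exists j\in I(\sigma)\colon W^s_{h(\sigma)}\subseteq W_j\}.$$

On a text for a target, both parameters converge and $I(\sigma)$ eventually contains a correct index. So $h'$ is an $\mathbf{Ex}$-learner. As $I(\sigma)$ is finite, the displayed set lies within a single hypothesis of $g$. Since $g$ is target cautious, so is $h'$, and Theorem 1 applies. ■

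With two or more final hypotheses, one additional grammar can lower the depth from its largest possible value to one.

**Theorem 9** *For finite $r\ge d\ge2$, some class in $[\mathbf{TxtGFex}_d]\cap[\mathbf{TxtGCautFex}_{r+1}]$ does not lie in $[\mathbf{TxtGCaut}^{d-1}\mathbf{Fex}_r]$.*

The idea is to describe each target twice: as a member of a chain $A_1\subsetneq\dots\subsetneq A_d$ and as a member of an antichain $C_0,\dots,C_r$. Each $C_k$ owns a private element $c_k$, its *key*. The opponent is one index short of following the antichain. We spend the keys so that this shortage persists until the opponent has copied the chain.

We use the stages of Section 2.2 with bound $r$, length $\ell=d$ and Algorithm 1 as the module. Put $A_0=S$. The module has a clock $t$, and all of the following notions refer to the current state.

- A number $u_m$ is *fresh* if it has not been enumerated and lies in no $W_j^t$, $j\in J$.
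- Each key has an assigned *level*. The level of $y\in A_d$ is the least $i\geq 0$ with $y\in A_i$. All other numbers have level $d+1$.
- The level of an index $j\in J$ is the greatest level of an element of $W_j^t$, or $0$ if this set is empty.
- An index $j\in J$ *$i$-guards* a key if $j$ has level at most $i$ and this key is the only key in $W^t_j$.

---

**Algorithm 1:** Chain Forcing

**Input:** Finite set $J$ with $|J|\le r$.

**Initialization:** Set $t\leftarrow0$. For $1\le i\le d$, enumerate a fresh $b_i$ into $A_i,\dots,A_d$. For $0\le k\le r$, enumerate a fresh key $c_k$ of level $0$ into $C_k$.

**Repeat:**

1. Increase $t$ until some $i\in\{1,\dots,d\}$ satisfies $W^t_j\ne A_i$ for all $j\in J$. Fix the least such $i$.
2. Among the keys of level at most $i$ that are not $i$-guarded, choose a key $c_k$ of greatest level.
3. Enumerate $c_k$ into $A_i,\dots,A_d$. Then enumerate $A_i$ into $C_k$.
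4. Increase $t$ until $W_j^t=A_i$ for some $j\in J$.
5. Enumerate a fresh number into $C_k$. It replaces $c_k$ as the key and has level $i$.

**Target:** The set $A_i$ if line 4 runs forever, and none otherwise.

---

**Proof of Theorem 9** We call lines 2–5 an *action at level $i$*. Between actions, induction shows that

$$A_0\subsetneq\dots\subsetneq A_d,\qquad c_k\notin A_d,\qquad c_k\in C_k\subseteq A_{\mathrm{level}(c_k)}\cup\{c_k\}.$$

Hence line 3 makes $C_k=A_i$, and at all times $c_k$ belongs to no $C_{k'}$ with $k'\ne k$. An action can only raise the level of the old key, and the new key is fresh. So the levels of indices never decrease.

*Line 2 can always be executed.* We maintain, between actions and for all $l\ge1$,

$$|\{\text{indices in }J\text{ of level}\ge l\}|\ \ge\ |\{\text{keys of level}\ge l\}|.\tag{1}$$

This holds initially and is preserved when $t$ increases. There are $r+1$ keys and at most $r$ indices. By (1) for $l=i+1$, there are thus more keys than indices of level at most $i$. Each index $i$-guards at most one key, so line 2 finds a key $c_k$. Let $q$ be its level.

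Suppose the action ends, with index $j$ found in line 4. Before the action, $W_j^t\subseteq A_i\cup\{c_k\}$, so $j$ had some level $p\le i$. As $c_k$ was not $i$-guarded, $W_j^t$ contained no key. After the action, $j$ has level $i$.

The right side of (1) changes only for $q<l\le i$, where it grows by one. If $l>p$, the left side grows as well, due to $j$. Now let $q<l\le p$ and consider the state before the action. By the choice of $q$, all keys with level in $[l,i]$ were $i$-guarded. Their guards were distinct indices with level in $[l,i]$, and $j$ was a further index with level in this interval. Adding (1) for $i+1$ shows that (1) was strict for $l$. So (1) is preserved.

*A stage has only finitely many actions.* Otherwise, let $i$ be the least level with infinitely many actions. Pass to a time after which no action has a lower level, and neither the level of any index nor the level of the key of any $C_k$ changes. From then on, each action uses a key of its own level.

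An index of level $i$ contains only keys of level at most $i$. These can now be used only by actions at level $i$, and such an action never uses the only key of that index. Thus, once an index of level $i$ contains a key, it always contains one.

Each action at level $i$ ends with $W_j^t=A_i$ for an index $j$ of level $i$ which contained no key when the action began. The set $A_i$ does not change until the next action at level $i$. When that action begins, $W_j^t$ has an element outside $A_i$. This element has level at most $i$, so it is a key. Hence $j$ never again ends an action at level $i$. As $J$ is finite, we have a contradiction.

*The class is learnable as claimed.* On $s$ data from column $e$, simulate the construction for $s$ steps and let $i,k$ be the values at the latest execution of line 3, or $1,0$ if there is none. Conjecturing $A_i$ gives a $\mathbf{Fex}_d$-learner, which has depth at most $d$. Conjecturing $C_k$ gives a $\mathbf{Fex}_{r+1}$-learner. The latter is cautious, since the sets $C_k$ end up equal or pairwise incomparable.

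*Depth $d$ is necessary.* Let $h_e$ $\mathbf{Fex}_r$-learn the class and consider the last stage of column $e$. Line 4 cannot run forever, since the finite target would then have no index in $J$, contrary to Lemma 4. Hence line 1 eventually runs forever. As $J$ is finite, each of $A_1,\dots,A_d$ has an index in $J$. By Lemma 4, $h_e$ outputs $A_d\supsetneq\dots\supsetneq A_1$ in this order on a text for $\mathbb N$. ■

We can now describe all profiles.

**Theorem 10** *Let $f\colon\{1,2,\dots\}\to\{1,2,\dots,\infty\}$ take a finite value, and let $n$ be least with $f(n)<\infty$. Then $f$ is the profile of a class if and only if*

(i) *$n=1$ and $f$ is constantly $1$ or constantly $2$, or*

(ii) *$n\ge2$, $f$ is non-increasing and $f(n)\le n$.*

**Proof** Necessity follows from Theorem 6 and Lemma 8. By the same results, the profiles in (i) are those of the classes in $[\mathbf{TxtGCautEx}]$ and in $[\mathbf{TxtGEx}]\setminus[\mathbf{TxtGCautEx}]$, respectively.

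Let $f$ satisfy (ii) and let $c$ be its limit. Consider the following finitely many classes.

- The class of Lemma 5 (ii) has profile $\infty$ below $n$ and $1$ from $n$ on.
- If $c\ge2$, the class of Lemma 5 (i) with $c$ sets has profile $c$ from $n$ on.
- For each $r\ge n$ with $f(r)>f(r+1)$, the class of Theorem 9 with $d=f(r)$ has profile $f(r)$ on $[n,r]$ and $1$ beyond $r$.

The pointwise maximum of these profiles is $f$. Each construction works on any infinite decidable set of columns, using the $e$-th of them against $h_e$. Run the constructions on disjoint sets of columns and take the union of the classes. Its profile is at least $f$, since it contains each class. Its profile is at most $f$, since our learners can be combined column by column. ■

## 4. The Map of Cautious Fex-Learning

We return to the original restrictions. Lemma 5 provides some of the separations, and the next lemma supplies the rest.

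**Lemma 11**

(i) *For distinct $\gamma,\gamma'\in\{\mathbf{Caut}_\infty,\mathbf{Caut_{Tar}},\mathbf{Caut_{Fin}}\}$, we have $[\mathbf{TxtSd}\gamma\mathbf{Fex}_2]\not\subseteq[\mathbf{TxtG}\gamma'\mathbf{Fex}_*]$.*

(ii) *We have $[\mathbf{TxtPsdCautEx}]\not\subseteq[\mathbf{TxtSdFex}_*]$.*

Part (ii) strengthens Lemma 4 of Doskoč and Kötzing (2020). By Theorem 1, it fails with $\mathbf{Bc}$ in place of $\mathbf{Fex}_*$.

**Theorem 12** *Let $n,n'\in\{2,3,\dots,*\}$, $\beta,\beta'\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$ and $\delta,\delta'\in\{\mathbf T,\mathbf{Caut}_\infty,\mathbf{Caut_{Tar}},\mathbf{Caut_{Fin}},\mathbf{Caut}\}$. Then $[\mathbf{Txt}\beta\delta\mathbf{Fex}_n]\subseteq[\mathbf{Txt}\beta'\delta'\mathbf{Fex}_{n'}]$ if and only if all of the following hold:*

(a) *$n\le n'$;*

(b) *$\beta=\mathbf{Sd}$ or $\beta'\ne\mathbf{Sd}$;*

(c) *$\delta=\delta'$ or $\delta=\mathbf{Caut}$ or $\delta'=\mathbf T$.*

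**Proof** Sufficiency follows from the definitions and Theorem 3 (ii). If (a) fails, use Lemma 5 (ii) with $n'+1$ sets. If (b) fails, use Lemma 11 (ii). If (c) fails, there are distinct weak variants $\gamma,\gamma'$ such that, for successful learners, $\gamma$ implies $\delta$ and $\delta'$ implies $\gamma'$. Then use Lemma 11 (i). ■

## 5. Conclusion and Future Work

The features shared by the cautious maps for $\mathbf{Ex}$ and $\mathbf{Bc}$ largely fail for the criteria between them. We have determined the exact depth that vacillatory learning requires, all trade-offs between depth and vacillation, and all inclusions among the cautious vacillatory criteria.

Theorem 9 forces chains of finite sets. It remains open which profiles occur when only infinite sets are counted. It would also be interesting to determine the profiles of set-driven learners.

## Appendix A. Formal Setting

Fix an acceptable numbering $\varphi$ and let $W_e=\mathrm{dom}(\varphi_e)$. The set $W_e^t$ is the finite part enumerated within $t$ steps, with $W_e^0=\emptyset$. For finite $D$, let $\mathrm{ind}(D)$ be a computably chosen index of $D$. Tuples and finite sequences are identified with their codes under computable bijections. We write $X{\restriction}m=X\cap\{0,\dots,m-1\}$. The set $X_\#^*$ consists of the finite sequences over $X$ and the pause symbol $\#$, and $X_\#^{\le m}$ of those of length at most $m$.

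A *text* for $L$ is an infinite sequence $T$ whose *content*, the set of its entries other than $\#$, equals $L$. Its initial segment of length $t$ is $T[t]$. A learner is a partial computable function $h$. Its $t$-th hypothesis $p(t)$ is $h(T[t])$ for $\mathbf G$, $h(\mathrm{content}(T[t]),t)$ for $\mathbf{Psd}$, and $h(\mathrm{content}(T[t]))$ for $\mathbf{Sd}$. For total $p$ and $L=\mathrm{content}(T)$, the criteria and restrictions are as follows.

- $\mathbf{Bc}$: $W_{p(t)}=L$ for almost all $t$.
- $\mathbf{Fex}_n$: almost all $p(t)$ lie in one set of at most $n$ indices of $L$. Here "at most $*$" means finitely many, and $\mathbf{Ex}=\mathbf{Fex}_1$.
- $\mathbf{Caut}^d$: there are no $t_0<\dots<t_d$ with $W_{p(t_0)}\supsetneq\dots\supsetneq W_{p(t_d)}$. We have $\mathbf{Caut}=\mathbf{Caut}^1$.
- $\mathbf{Caut}^d_\infty$: there is no such chain of infinite sets. We have $\mathbf{Caut}_\infty=\mathbf{Caut}_\infty^1$.
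- $\mathbf{Caut_{Fin}}$: there are no $t<t'$ with $W_{p(t)}\supsetneq W_{p(t')}$ and $W_{p(t')}$ finite.
- $\mathbf{Caut_{Tar}}$: there is no $t$ with $W_{p(t)}\supsetneq L$.
- $\mathbf T$: always true.

A class lies in $[\mathbf{Txt}\beta\delta\mathbf{Fex}_n]$ if one $\beta$-learner is defined and satisfies $\delta$ and $\mathbf{Fex}_n$ on all texts for its members. The same convention applies to $\mathbf{Bc}$.

We use the standard delaying argument, see Kötzing and Palenta (2016). Let $h_e(\sigma)=\varphi_e(\rho)$ for the longest prefix $\rho$ of $\sigma$ on which $\varphi_e$ halts within $|\sigma|$ steps. If there is none, let $h_e(\sigma)=\mathrm{ind}(\emptyset)$. Suppose $\varphi_e$ is defined along a text. Then $h_e$ outputs finitely many empty conjectures, followed by an infinite subsequence of the conjectures of $\varphi_e$, with repetitions. This preserves all properties above. Hence it suffices to consider the total $\mathbf G$-learners $h_e$.

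## Appendix B. Omitted Proofs of Section 2

**Proof of Lemma 2** (i) Let $I$ be the set of indices output infinitely often on $T$. For large $t$, all outputs from time $t$ on lie in $I$, we have $R_{|I|}(T[t])=I$, and every word of length $\ell$ over $I$ is a subsequence of the trace. Since $|I|\le n$, we get $I\subseteq J(T[t])$.

(ii) If no sequence is stable on $L$, alternately append the next entry of a text for $L$ and a refuting sequence over $L$. The resulting text contradicts (i). If $\sigma$ is stable, extend it to a text for $L$. Then $h$ eventually outputs a correct index, which lies in $J(\sigma)$. ■

**Proof of Theorem 3** Let $h$ be a total $\mathbf{Fex}_n$-learner for $\mathcal L$, and use $J(\cdot)$ with $\ell=2$. We construct a *retreating* learner and a *waiting* learner. The latter is used only under the following assumption, which is implied by each of $\mathbf{Caut_{Fin}}$ and $\mathbf{Caut}$.

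$(\ast)$ On sequences over a finite $L\in\mathcal L$, the learner $h$ outputs no proper superset of $L$.

*Positions.* A *position* is a pair $x=(E_x,m_x)$ with $E_x\subseteq\{0,\dots,m_x-1\}$. Write $x\le y$ if $m_x\le m_y$ and $E_x\subseteq E_y$. Write $x\sqsubseteq y$ if $m_x\le m_y$ and $E_x=E_y{\restriction}m_x$.

A position $x$ *refutes* $\sigma$ if some $\tau\in(E_x)_\#^{\le m_x}$ does. Let $\sigma_x$ be the least sequence in $(E_x)_\#^*$ with code below $m_x$ that $x$ does not refute, if there is one. Put $J_x=J(\sigma_x)$.

*Hypotheses.* Let $\sigma_a$ exist and let $j\in J_a$. Call $s$ *good* if $W_j^s{\restriction}m_a\subseteq E_a$ and no $\tau\in(W_j^s)_\#^{\le s}$ refutes $\sigma_a$. The good $s$ form a non-empty initial segment of $\mathbb N$. Let $P(a,j)$ be the union of the sets $W_j^s$ with $s$ good.

Call $j$ *frozen* if some $s$ is not good. In that case we eventually discover this and then know the finite set $P(a,j)$ completely. Otherwise, $P(a,j)=W_j$.

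(P1) If $x$ refutes $\sigma_a$ and $E_x\subseteq P(a,j)$, then $j$ is frozen and $E_x\subseteq W_j^s$ for a good $s<m_x$.

Indeed, take a good $s$ with $E_x\subseteq W_j^s$. Then $\max(s,m_x)$ is not good.

Define $Q(a,j)$ by first enumerating $P(a,j)$. If $j$ turns out to be frozen, search for $k\in J_a$ with $P(a,j)\subsetneq P(a,k)$, and continue with the first $k$ found in place of $j$. Since $J_a$ is finite, we obtain the following.

(P2) We have $P(a,j)\subseteq Q(a,j)=P(a,k)$ for some $k\in J_a$ such that $k$ is not frozen or $P(a,k)$ is maximal among the sets $P(a,\cdot)$. If $j$ is not frozen, then $Q(a,j)=W_j$.

Let $q(a,j)$ be an index of $Q(a,j)$, computed from $a$ and $j$.

*Nodes.* A position $x$ *leaves* $a$ if it refutes $\sigma_a$ and $E_x\not\subseteq P(a,j)$ for all $j\in J_a$. This is decidable by (P1). If $x$ leaves $a$, so does every $y\ge x$.

By recursion on $m_a$, call $a$ a *node* if $\sigma_a$ exists and $a$ leaves every node $b\sqsubseteq a$ with $b\ne a$. A node $a$ is *current at $x$* if $a\sqsubseteq x$ and $x$ does not leave $a$. At most one node is current at $x$, and we can compute it.

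*The learners.* On input $(D,t)$, let $x=(D{\restriction}t,t)$ and use the first applicable rule.

1. If no node is current at $x$, output $\mathrm{ind}(E_x)$. Otherwise, let $a$ be the current node.
2. (Retreating learner only.) If $x$ refutes $\sigma_a$, output $\mathrm{ind}(E_x)$.
3. If no $j\in J_a$ satisfies $E_a\subseteq W^t_{q(a,j)}$, output $\mathrm{ind}(E_a)$.
4. Among the $j$ satisfying this inclusion, choose the least one maximizing the agreement $\max\{m\le t: W^t_{q(a,j)}{\restriction}m=D{\restriction}m\}$. Output $q(a,j)$.

*Convergence.* Fix a text for $L\in\mathcal L$. Its positions increase with respect to $\le$. Let $\sigma^*$ be the least sequence stable on $L$. For all large $m$, we have $\sigma_{(L\restriction m,m)}=\sigma^*$.

We claim that some node $a=(L{\restriction}m,m)$ is left by no position $x$ with $E_x\subseteq L$. Otherwise, no node of this form has $\sigma_a=\sigma^*$, so there are only finitely many of them. For all large $m$, the position $(L{\restriction}m,m)$ then leaves them all and is itself a node, a contradiction. The node $a$ is current from some time on.

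If $\sigma_a$ is stable on $L$, then $W_j=L$ for some $j\in J_a$. This $j$ is not frozen, so $Q(a,j)=L$, and rule 4 eventually always applies. The agreement tends to infinity for those $j$ with $Q(a,j)=L$ and stays bounded for the others. So both learners settle on at most $n$ correct indices.

If $\sigma_a$ is not stable on $L$, almost all positions of the text refute $\sigma_a$ without leaving $a$. By (P1) and finiteness of $J_a$, we get $L\subseteq P(a,j)$ for a frozen $j$. Hence $L$ is finite, and the retreating learner converges to $\mathrm{ind}(L)$. Furthermore, $L\subseteq Q(a,j)\subseteq W_k$ for some $k$ in the trace of $\sigma_a$. Under $(\ast)$, this gives $Q(a,j)=L$, so the waiting learner converges as before.

*Descents.* Suppose one of the learners outputs $H$ at position $x$ and $H'\subsetneq H$ at a later position $y$. We show the following.

(P3) The same node is current at $x$ and $y$, the set $H$ comes from rule 4, and $H'$ comes from rule 2 or 4.

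Note that a hypothesis always includes $E_b$ when $b$ is the current node.

Assume that $H$ comes from rules 1–3. Then $H\subseteq E_x\subseteq E_y$. So $H'$ comes from rule 3 or 4, with current node $b$, and $E_b\subsetneq E_x$. Since $E_b=E_y{\restriction}m_b$, this implies $m_b<m_x$ and $b\sqsubseteq x$. As $y$ does not leave $b$, neither does $x$. So $b$ is current at $x$, which excludes rule 1. If rule 2 applied at $x$, it would also apply at $y$. Rule 3 would give $H=E_b\subseteq H'$. The assumption is thus false.

Hence $H=P(a,k)$ for the node $a$ current at $x$ and some $k\in J_a$. In particular, $H{\restriction}m_a\subseteq E_a$. Let $z$ be the node current at $y$, or $z=y$ if there is none. Then $z\sqsubseteq y$ and $E_z\subseteq H'\subseteq H$.

If $m_z<m_a$, then $z$ is the current node at $y$, and

$$E_z\subseteq E_a{\restriction}m_z\subseteq E_y{\restriction}m_z=E_z.$$

So $z\sqsubseteq a$. Then $a$ leaves $z$, and hence so does $y$, a contradiction. Therefore $m_z\ge m_a$, and

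$$E_a\subseteq E_z{\restriction}m_a\subseteq H{\restriction}m_a\subseteq E_a.$$

So $a\sqsubseteq z$. As $E_z\subseteq P(a,k)$, the position $z$ does not leave $a$. This excludes the case that no node is current at $y$, and the definition of nodes gives $z=a$. Finally, rule 3 does not apply at $y$, because it did not apply at $x$. This proves (P3).

*Part (i).* Consider a descending chain of at least two hypotheses of the retreating learner. By (P3), they share their current node $a$, and all but possibly the last come from rule 4. If the last does too, the chain has at most $|J_a|\le n$ members.

Otherwise, the last member is a finite set $E_y$, where $y$ refutes $\sigma_a$. By (P1) and (P2), each earlier member is maximal among the sets $P(a,\cdot)$. So the chain has exactly two members.

*Part (ii).* Consider a descent $H\supsetneq H'$ between hypotheses from rule 4, on a text for $L$. Since $H'$ is not maximal, (P2) gives $H'=W_{k'}$ and $H\subseteq W_k$ for some $k,k'\in J_a$. The word $kk'$ is a subsequence of the trace of $\sigma_a\in L_\#^*$. So $h$ itself descends to $H'$ on a text for $L$.

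The waiting learner has no other descents, so it inherits $\mathbf{Caut}$ and $\mathbf{Caut_{Fin}}$. All other descents of the retreating learner end in finite sets, so it inherits $\mathbf{Caut}_\infty$. It also inherits $\mathbf{Caut_{Tar}}$, since each of its hypotheses is contained in $L$ or in a hypothesis of $h$ on a sequence over $L$. ■

**Proof of Proposition 7** Let $\mathcal L\in[\mathbf{TxtGBc}]$. By Theorem 1, it has a partially set-driven $\mathbf{Caut}_\infty$-learner $h$, which is necessarily target cautious on the infinite members of $\mathcal L$. Again by Theorem 1, these members have a total set-driven $\mathbf{Bc}$-learner $g$ that is cautious on all texts. Define

$$W_{h'(D,t)}=\begin{cases}W_{g(D)},& D\subseteq W_{g(D)}\text{ and }W_{h(D,t)}\not\subseteq D,\\ D,&\text{otherwise.}\end{cases}$$

This is effective: enumerate $D$ and wait for the first condition to be verified. On an infinite target, the first case eventually applies and is correct. On a finite target, the second case eventually applies and is correct.

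Every hypothesis includes its data, so no descent starts at a hypothesis equal to its data. By caution of $g$, every descent therefore ends at such a hypothesis. Hence no descending chain has three members. ■

## Appendix C. Omitted Proof of Section 4

**Proof of Lemma 11** (i) Lemma 5 (i) with $n=2$ covers $\gamma=\mathbf{Caut_{Fin}}$. For the other cases, use the stages of Section 2.2 with $r=*$, $\ell=2$ and two sets $A_0,A_1$. In each module below, $A_0$ receives $u_0$ and is a target. The set $A_1$ does not receive $u_0$, and it is a target only if it receives some other $u_k$. So the label learner $\mathbf{Fex}_2$-learns the class. Let $h_e$ be any $\mathbf{Fex}_*$-learner for the class. We apply Lemma 4 to the last stage of column $e$.

*Case 1: $\gamma=\mathbf{Caut}_\infty$.* Enumerate $u_1$ into both sets, and make both targets. The sets of a column are equal or finite, so the label learner is $\mathbf{Caut}_\infty$. The learner $h_e$ descends from $A_0$ to the finite set $A_1$ on a text for $A_1$. This violates both $\mathbf{Caut_{Fin}}$ and $\mathbf{Caut_{Tar}}$.

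*Case 2: $\gamma=\mathbf{Caut_{Tar}}$ and $\gamma'=\mathbf{Caut_{Fin}}$.* Search for elements $y_j\in W_j\setminus S$ for all $j\in J$. If the search succeeds, enumerate into $A_1$ some $u_k$, $k\ge1$, that differs from all $y_j$, and make $A_1$ a target. Every target is maximal among $A_0,A_1$, so the label learner is $\mathbf{Caut_{Tar}}$.

If the search succeeded, the target $A_1$ would have no index in $J$. Hence $W_j\subseteq S\subsetneq A_0$ for some $j\in J$, and $h_e$ descends from $A_0$ to the finite set $W_j$.

*Case 3: $\gamma=\mathbf{Caut_{Tar}}$ and $\gamma'=\mathbf{Caut}_\infty$.* In round $k=1,2,\dots$, enumerate $u_k$ into $A_1$. Wait for $t\ge k$ and $j\in J$ with $W_j^t=A_1$, and then enumerate $u_k$ into $A_0$. The set $A_1$ is a target exactly if some round never ends. In that case it is incomparable with $A_0$, and otherwise $A_1\subsetneq A_0$. So the label learner is $\mathbf{Caut_{Tar}}$.

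If some round never ended, the finite target $A_1$ would have no index in $J$. Thus some $j\in J$ ends infinitely many rounds, which gives $W_j=A_1$. Hence $h_e$ descends from $A_0$ to the infinite set $A_1$.

(ii) Regard $\varphi_e$ as a set-driven learner and let $D_0=\{\langle e,0,0\rangle\}$. Given $D_s$, evaluate $\varphi_e$ on the $s+1$ candidates $D_s\cup\{\langle e,s+1,i\rangle\}$, $i\le s$, and wait for all results. If some result lies outside $\{\varphi_e(D_1),\dots,\varphi_e(D_s)\}$, let $D_{s+1}$ be the first such candidate. Otherwise, *stop*. Let $B_e$ be the union of the sets $D_s$ that become defined.

The class consists of $\mathbb N$, every infinite $B_e$, and the last candidates of every construction that stops. Our learner conjectures $\emptyset$ on empty data and $\mathbb N$ on data from two columns. On $(D,t)$ with $D$ non-empty and in column $e$, it outputs $\mathrm{ind}(B_e\cup D)$ if the construction stops within $t$ steps, and a fixed index of $B_e$ otherwise. It $\mathbf{Ex}$-learns the class, and its conjectures only grow, so it is cautious.

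Suppose $\varphi_e$ is a set-driven $\mathbf{Fex}_*$-learner for the class. As it learns $\mathbb N$, it is defined on all finite sets. If the construction never stops, $\varphi_e$ outputs infinitely many indices on a text for $B_e$. If it stops at $D_s$, then $s+1$ distinct finite targets receive at most $s$ indices. But a set-driven learner must output an index of a finite target $L$ on input $L$. Both cases are contradictory. ■
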